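\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assm}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathfrak g}
\newcommand{\br}{\bm r}
\newcommand{\bv}{\bm v}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\re}{Re}

\title{Hiding in Averages: Volume, Dihedral Angles and Dilogarithms\\ in the Null Space of Interatomic Potential Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine learning interatomic potentials are assembled from many-body potentials but trained on total energies and forces. If the clusters of atoms are independent, these data determine a potential of fixed body order wherever clusters are sampled. We ask what remains undetermined when the clusters belong to an actual structure vibrating about a reference geometry. For finite structures in $\R^3$ with no three collinear atoms in a cluster, we compute the null space exactly, for all body orders at once. Apart from transfers of lower-order terms between clusters, invisible potentials arise at body orders four, five and seven, and at no others. They are built from volumes, dihedral angles and the Rogers dilogarithm. Every periodic crystal has an infinite-dimensional space of them once the cutoff is large. For the body-centred cubic crystal with second-neighbour cutoff we find all invisible four-body potentials and show that one vacancy exposes them.
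\end{abstract}

\section{Introduction}
Linear machine learning interatomic potentials (MLIPs), such as moment tensor potentials~\cite{Shapeev} and the atomic cluster expansion~\cite{Drautz}, write the energy of a configuration $\mathbf R$ as a sum over small clusters of atoms,
\[
 E(\mathbf R)=\sum_c V_c\big((\br_i)_{i\in c}\big),
\]
in which every term is invariant under rigid motions. A cluster of $\nu+1$ atoms has body order $\nu+1$ and correlation order $\nu$. Only $E$ and its derivatives are observed. Torabi, Ho, Ortner and Qiu~\cite{THOQ} call the estimation of the summands \emph{recovery from averages}. For one correlation order and independent clusters, they prove that the population loss is a squared Sobolev-type norm of the error in the potential. The potential is then determined on the support of the cluster distribution. They model crystalline training data by leaving a gap in this support.

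Is the potential determined even on the support, when the clusters come from a real structure? Here is a reason for doubt. Suppose that the four-atom clusters of a crystal tile space. Let $\ell_e$ and $\theta_e$ be the length and the dihedral angle of an edge $e$ of a cluster, let $\bar\theta_e$ be the angle at rest, and take
\begin{equation}\label{eq:regge}
 V_c=\sum_{e\subset c}g(\ell_e)\,(\theta_e-\bar\theta_e).
\end{equation}
The angles around each bond add up to $2\pi$. Hence, for every function $g$, the energy, forces and stresses vanish under all small deformations. We ask for the complete list of such \emph{invisible potentials}.

One mechanism is obvious: a function of the atoms shared by two clusters can be added to one and subtracted from the other. We call this a transfer. We prove that up to body order three there is no other mechanism. At body order four there are two more, the volume and~\eqref{eq:regge}. Each five-atom cluster carries a further four-dimensional space of dilogarithmic terms, each seven-atom cluster carries one further term, and there the list ends (Theorem~\ref{thm:local}). The ways in which these terms cancel in a given structure are described exactly by homology groups of its complex of clusters (Theorem~\ref{thm:global}). In particular, the top-order potential is always identifiable up to lower-order terms if and only if $\nu\notin\{3,4,6\}$. The four-body ambiguity occurs in every periodic crystal for large cutoffs, and in the body-centred cubic (bcc) crystal as soon as second neighbours interact.

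\paragraph{Related work}
The closest work is~\cite{THOQ}, which notes that constants can be exchanged between body orders and leaves dependent clusters and simultaneous body orders open. Chong et al.~\cite{Chong} show numerically that trained MLIPs adopt body-order decompositions far from that of the reference data. Admal and Tadmor~\cite{AT} study a different ambiguity, namely the many ways of writing one function of positions in terms of distances. The volume term is a discrete form of the null Lagrangian $\det F$~\cite{BCO}; for null Lagrangians in learning discrete field theories, see~\cite{Offen}.

The identities behind the individual terms are classical. Volume and dihedral angles give the invariants of Hilbert's third problem, whose homological theory is presented in~\cite{Dupont}. For $g(\ell)=\ell$, the sum of~\eqref{eq:regge} is Regge's action~\cite{Regge}, up to sign. The relation between the dilogarithm and the invariant three-form is known from Cheeger--Chern--Simons theory~\cite{Dupont,Neumann}. Our method, descent in Lie algebra cohomology, resembles the classification of Wess--Zumino terms~\cite{DW}. The new result is the classification itself, in which every cluster carries its own unknown smooth function, together with its consequences for fitting. We know of no earlier determination of this null space.

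\paragraph{Scope and limitations}
We work in three dimensions with smooth potentials and exact data. All statements are local near a reference structure, and data from a very different structure can remove an ambiguity. The classification excludes collinear triples inside a cluster, though Theorem~\ref{thm:crystal} does not. We do not prove stability estimates modulo the null space.

\paragraph{Outline}
Section~\ref{sec:form} sets up the inverse problem. Section~\ref{sec:theory} states the classification, and Section~\ref{sec:crystals} applies it to crystals. The classification is proved in the appendices.

\section{Background and Problem Formulation}\label{sec:form}
\subsection{Many-body potentials near a reference structure}
Fix distinct reference positions $\bar{\mathbf R}=(\bar\br_1,\dots,\bar\br_{N_{\rm at}})$ in $\R^3$, and write $\br_{ij}:=\br_j-\br_i$. A \emph{cluster complex} $\Sigma$ is a family of sets of atoms, called clusters, that contains $\emptyset$ and is closed under taking subsets. The standard example consists of all sets of at most $\nu+1$ atoms with diameter below a cutoff $r_{\rm cut}$. We always assume that $r_{\rm cut}$ is not an interatomic distance. Two-atom clusters are called bonds. We write $\Delta_c$ for the complex of all subsets of $c$, and $\dot\Delta_c$ for that of all proper subsets.

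\begin{assm}[No collinear triples]\label{assm:gp}
No cluster contains three atoms that are collinear in $\bar{\mathbf R}$.
\end{assm}

This holds for almost every $\bar{\mathbf R}$. It also holds whenever $r_{\rm cut}$ is less than twice the smallest interatomic distance.

Functions are understood as germs: they are smooth near $\bar{\mathbf R}$, and are identified if they agree near $\bar{\mathbf R}$. Let $A_c$ be the space of real functions of $(\br_i)_{i\in c}$, with $A_\emptyset=\R$. The Lie algebra $\g$ of vector fields $\xi(\bm x)=\bm\omega\times\bm x+\bv$ acts by
\[
 \xi f=\sum_i\xi(\br_i)\cdot\nabla_{\br_i}f.
\]
We call $f$ \emph{invariant} if $\xi f=0$ for all $\xi\in\g$, and let $I_c\subset A_c$ be the space of invariant functions. For a bond $e$, these are the functions of its length $\ell_e$. A \emph{potential} is a family $V=(V_c)_{c\in\Sigma}$ with $V_c\in I_c$. Its energy is $E_V:=\sum_cV_c$.

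\begin{rem}[One function for all clusters]
An MLIP uses one function $\widetilde V^{(\nu)}$ per order, invariant under $E(3)$ and permutations, and so defines a potential in our sense. Conversely, suppose that the reference bond lengths are distinct and no cluster contains four coplanar atoms. Then different clusters with at least two atoms are noncongruent, and reflections and permutations impose no further condition on a germ. Invariant cutoff functions therefore realize any family $(V_c)_{|c|\ge2}$ by smooth functions $\widetilde V^{(\nu)}$. For crystals, where congruences matter, we work with $\widetilde V$ directly.
\end{rem}

\subsection{Statistical model and invisible potentials}
We sample whole configurations, from a law $\mu$ whose support contains a neighbourhood of $\bar{\mathbf R}$. If $V$ is the difference between a fitted and a true potential, the population loss is
\[
 \mathcal L_\infty=\int\big(w_{\rm E}|E_V|^2+w_{\rm F}\|\nabla E_V\|^2\big)\,d\mu,
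 \qquad w_{\rm E}>0,\quad w_{\rm F}\ge0.
\]
We call $V$ \emph{invisible} if $E_V=0$ near $\bar{\mathbf R}$. Zero loss implies invisibility. Conversely, an invisible potential changes no observation made sufficiently close to $\bar{\mathbf R}$.

A \emph{transfer} is a potential with $V_c=h$ and $V_{c'}=-h$ for two clusters $c\ne c'$ and some $h\in I_{c\cap c'}$, all other terms being zero. Let $\mathcal V(\Sigma)$ be the space of potentials modulo sums of transfers. Put $A(\Sigma):=\sum_{c\in\Sigma}A_c$, and let $I(\Sigma)$ be its subspace of invariant functions. The forward map of the inverse problem is
\begin{equation}\label{eq:forward}
 E:\mathcal V(\Sigma)\to I(\Sigma),\qquad V\mapsto E_V.
\end{equation}
Every term can be transferred to a maximal cluster, so~\eqref{eq:forward} also covers models of a single correlation order.

\subsection{Reduction to one cluster}
Let $\epsilon_i$ be the operator that sets $\br_i=\bar\br_i$. The operators
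\[
 P_S:=\prod_{i\in S}(1-\epsilon_i)\prod_{i\notin S}\epsilon_i
\]
are mutually annihilating projections that sum to the identity. This is the anchored decomposition~\cite{KSWW}. Since $P_S$ has range in $A_S$ and annihilates $A_c$ unless $S\subset c$,
\begin{equation}\label{eq:anchored}
 A(\Sigma)=\bigoplus_{S\in\Sigma}\operatorname{ran}P_S.
\end{equation}

\begin{lemma}[Maximal clusters]\label{lem:max}
If $E_V$ is constant and $c\ne\emptyset$ is a maximal cluster, then $V_c\in I(\dot\Delta_c)$.
\end{lemma}
\begin{proof}
We have $0=P_cE_V=P_cV_c$, and hence $V_c=\sum_{S\subsetneq c}P_SV_c$.
\end{proof}

Thus $V_c$ is a sum of functions of fewer atoms. These functions need not be invariant, however, so they need not be potentials of lower body order. The discrepancy is the space of \emph{anomalous terms}
\[
 X_c:=I(\dot\Delta_c)/I_c^-,\qquad I_c^-:=\sum_{S\subsetneq c}I_S.
\]

\section{Theoretical results}\label{sec:theory}
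We first list the anomalous terms of one cluster, then describe how they cancel in a structure, and finally specialize to a given top order. Assumption~\ref{assm:gp} holds throughout this section.

\subsection{Anomalous terms}
For an oriented four-atom cluster $[i,j,k,l]$, let $\vol:=\frac16\det(\br_{ij},\br_{ik},\br_{il})$. For $e=\{i,j\}$, let $\theta_e$ be a smooth choice of the angle of the right-handed rotation about $\br_{ij}$ that takes the half-plane through $\br_k$ to the half-plane through $\br_l$. The angles at the other edges are defined by even permutations. When $\vol>0$, these are the interior dihedral angles.

For four vectors $\bm a_1,\dots,\bm a_4$ with distinct directions, let $z_1,\dots,z_4\in\mathbb C$ be stereographic coordinates of the directions, and set
\begin{equation}\label{eq:rogers}
 \mathscr R(\bm a_1,\dots,\bm a_4):=\re L(\chi),\qquad
 \chi:=\frac{(z_1-z_2)(z_3-z_4)}{(z_1-z_3)(z_2-z_4)}.
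\end{equation}
Here $L(\chi)=\operatorname{Li}_2(\chi)+\frac12\log\chi\log(1-\chi)$ is the Rogers dilogarithm. Any local branch may be used, by which we mean any primitive of $\frac12\big(\log\chi\,d\log(1-\chi)-\log(1-\chi)\,d\log\chi\big)$ for any branches of the logarithms.

\begin{theorem}[Anomalous terms]\label{thm:local}
Let $c=\{1,\dots,n\}$. Then $X_c=0$ unless $n\in\{4,5,7\}$.
\begin{enumerate}[(i)]
\item If $n=4$, each class in $X_c$ has exactly one representative of the form
\begin{equation}\label{eq:four}
 a\vol+\sum_{e\subset c}g_e(\ell_e)(\theta_e-\bar\theta_e),\qquad a\in\R,\quad g_e\in I_e.
\end{equation}
\item If $n=5$, then $\dim X_c=4$. For each atom $i$, list the other atoms as $j,k,l,m$. Any four of the five functions $\mathscr R(\br_{ij},\br_{ik},\br_{il},\br_{im})$ form a basis.
\item If $n=7$, then $\dim X_c=1$. If $\br_{45},\br_{67},\br_{12},\br_{13},\br_{23}$ have distinct directions at $\bar{\mathbf R}$, a generator is
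\begin{equation}\label{eq:seven}
\begin{aligned}
 &\det(\br_{23},\br_{45},\br_{67})\,\mathscr R(\br_{45},\br_{67},\br_{12},\br_{23})\\
 &\qquad-\det(\br_{13},\br_{45},\br_{67})\,\mathscr R(\br_{45},\br_{67},\br_{12},\br_{13}).
\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:local}.

\subsection{Null space and range}
To each cluster we attach the coefficient spaces
\[
 \R,\qquad \mathcal D_c:=\bigoplus_{e\subset c,\ |e|=2}I_e,\qquad
 \mathcal W_c:=\R^c/\R(1,\dots,1).
\]
Restriction to $S\subset c$ is the identity on $\R$. On the other two spaces it forgets the components not belonging to $S$. For each such system $F$ and $\nu\ge-1$, let $C_\nu(\Sigma;F)$ be the space of sums $\sum f_c[c]$ over oriented clusters of $\nu+1$ atoms, with $f_c\in F_c$. The symbol $[c]=[i_0,\dots,i_\nu]$ is alternating, and
\[
 \partial\big(f[i_0,\dots,i_\nu]\big)
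 :=\sum_{k}(-1)^k f|_{c\setminus\{i_k\}}\,[i_0,\dots,\widehat{i_k},\dots,i_\nu].
\]
We denote the homology of this complex by $H_\nu(\Sigma;F)$.

\begin{theorem}[Null space and range]\label{thm:global}
For the forward map~\eqref{eq:forward},
\begin{align}
 \ker E&\cong H_3(\Sigma;\R\oplus\mathcal D)\oplus H_4(\Sigma;\mathcal W)\oplus H_6(\Sigma;\R),\label{eq:ker}\\
 \coker E&\cong H_2(\Sigma;\R\oplus\mathcal D)\oplus H_3(\Sigma;\mathcal W)\oplus H_5(\Sigma;\R).\label{eq:coker}
\end{align}
In~\eqref{eq:ker}, a cycle $\sum f_c[c]$ corresponds to the potential $V_c=\Psi(f_c[c])$. For $|c|=4,5,7$, the linear map $f\mapsto\Psi(f[c])\in I(\dot\Delta_c)$ induces an isomorphism onto $X_c$ from $\R\oplus\mathcal D_c$, $\mathcal W_c$ and $\R$, respectively. For $|c|=4$ it is given by~\eqref{eq:four}.
\end{theorem}

The proof is given in Appendix~\ref{app:global}.

The groups can be computed from the list of clusters by finite linear algebra. In particular,
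\[
 H_3(\Sigma;\mathcal D)=\bigoplus_e I_e\otimes H_1(\operatorname{lk}e;\R),\qquad
 \operatorname{lk}e:=\{J: J\cap e=\emptyset,\ J\cup e\in\Sigma\}.
\]
Each independent ring of tetrahedra about a bond, unless it is filled by five-atom clusters, thus contributes one arbitrary function of the bond length.

\begin{rem}[Existence]
By~\eqref{eq:anchored}, $I(\Sigma)$ consists of the invariant energies whose mixed derivatives vanish on every set of atoms that is not a cluster. Formula~\eqref{eq:coker} lists those that no potential on $\Sigma$ reproduces. For example, if the maximal clusters are $\{1,2,3\}$ and $\{1,2,4\}$, the missing energies are exactly the torsion terms $g(\ell_{12})(\theta_{12}-\bar\theta_{12})$.
\end{rem}

\subsection{Specialization to a given top order}

\begin{corollary}[Identifiability]\label{cor:ident}
Let $\nu\ge1$, and consider complexes whose clusters have at most $\nu+1$ atoms.
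\begin{enumerate}[(i)]
\item If $\nu\le2$, every invisible potential is a sum of transfers.
\item If $\nu=3$, every invisible potential is a sum of transfers and of terms~\eqref{eq:four}. The coefficients of the latter are unique and form a cycle.
\item The data determine $V_c$ modulo $I_c^-$, on all clusters of $\nu+1$ atoms in all structures, if and only if $\nu\notin\{3,4,6\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (i) and (ii) follow from~\eqref{eq:ker}. Uniqueness follows from Theorem~\ref{thm:local}(i), because a transfer changes the term on a maximal cluster $c$ only by an element of $I_c^-$. If $\nu\notin\{3,4,6\}$, part (iii) follows from Lemma~\ref{lem:max} and Theorem~\ref{thm:local}. Otherwise take a molecule $c'$ of $\nu+2$ atoms and $\Sigma=\dot\Delta_{c'}$. The chains $\partial(f[c'])$ are cycles, and the restriction maps are onto. Hence every class in $X_c$, $|c|=\nu+1$, occurs in an invisible potential.
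\end{proof}

\section{Applications to Crystals}\label{sec:crystals}
A crystal $\Lambda\subset\R^3$ is a finite union of translates of a lattice of rank three. The training configurations are $\br_x=Fx+\bm u_x$, $x\in\Lambda$, where $\bm u$ is periodic with respect to a supercell and $(F,\bm u)$ is close to $(\mathrm{Id},0)$. We now use a single smooth four-body function $\widetilde V$, invariant under $E(3)$ and permutations, and write $E(F,\bm u)$ for its energy per supercell. In this section $\vol$ is positive and the $\theta_e$ are interior angles.

\subsection{The bcc crystal}
Let $\Lambda=\mathbb Z^3\cup(\mathbb Z^3+(\frac12,\frac12,\frac12))$ and $1<r_{\rm cut}<\sqrt2$. There are long bonds of length $1$ and short bonds of length $\sqrt3/2$. The common neighbours of the ends of a bond form a ring, with four atoms for a long bond and six for a short one. The four-atom clusters are therefore the congruent tetrahedra of the Delaunay tiling, twelve per unit cube. Each has two opposite long edges with $\bar\theta_e=\pi/2$ and four short edges with $\bar\theta_e=\pi/3$.

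\begin{theorem}[Null space of bcc]\label{thm:bcc}
Consider a cubic supercell of integer side $m\ge3$.
\begin{enumerate}[(i)]
\item The forces vanish for $F=\mathrm{Id}$ and all small $\bm u$ if and only if, near the reference tetrahedron,
\begin{equation}\label{eq:bcc}
 \widetilde V=b+a\vol+\sum_e g(\ell_e)(\theta_e-\bar\theta_e),
\end{equation}
with $a,b\in\R$ and $g$ smooth near $\sqrt3/2$ and $1$. In that case $E(F,\bm u)=m^3(12b+a\det F)$. Thus $\widetilde V$ is invisible exactly when it has the form~\eqref{eq:regge}.
\item If the forces also vanish for all small displacements of the same cell with one atom removed, then $\widetilde V$ is constant near the reference tetrahedron.
\end{enumerate}
\end{theorem}
\begin{proof}
After a small deformation the tetrahedra still tile space. Their angles about each bond sum to $2\pi$, and their volumes sum to $m^3\det F$. This gives the energy of~\eqref{eq:bcc}.

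Conversely, let $E(\mathrm{Id},\cdot)$ be constant. Two clusters sharing an atom have a union of diameter at most $2<m$, so this union contains no two periodic images of one atom. The proof of Lemma~\ref{lem:max} therefore applies in the variables $\bm u$. By Theorem~\ref{thm:local}(i), $\widetilde V$ is the sum of~\eqref{eq:four} and four functions of the edge lengths of the faces. Average this identity over the eight symmetries of the tetrahedron. They act transitively on the long edges, the short edges and the faces, and the stabilizer of a face swaps its short sides. We obtain
\[
 \widetilde V=a\vol+\sum_e g(\ell_e)(\theta_e-\bar\theta_e)+\sum_{\text{faces }t}f(t),
\]
with one function $f$, symmetric in the two short sides.

Each triangle lies in two tetrahedra, so the sum of $f$ over all triangles of the cell is constant. Lemma~\ref{lem:max}, the equality $X_t=0$ and a second averaging give $f(t)=\sum_{e\subset t}h(\ell_e)$. Hence $4\sum_{\rm long}h(\ell_e)+6\sum_{\rm short}h(\ell_e)$ is constant. Lemma~\ref{lem:max} and $X_e=0$ show that $h$ is constant near each bond length. This proves (i).

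For (ii), subtract the energies of the two cells. The sum of $\widetilde V$ over the tetrahedra containing the removed atom is then constant. Absorb the constant in $V_\emptyset$ and apply Corollary~\ref{cor:ident}(ii) to the complex generated by these tetrahedra. The coefficients $(a,g)$ must form a cycle. A triangle opposite the removed atom lies in only one of the tetrahedra, and has both long and short sides. The cycle condition on this triangle gives $a=0$ and $g=0$.
\end{proof}

\subsection{Arbitrary crystals}
The ambiguity does not depend on the clusters forming a tiling.

\begin{theorem}[Every crystal has invisible potentials]\label{thm:crystal}
Let $\ell_0$ be an interatomic distance of a crystal $\Lambda$. For every sufficiently large $r_{\rm cut}$ there is a linear map $g\mapsto\widetilde V_g$, from $C^\infty(\R)$ to smooth four-body functions invariant under $E(3)$ and permutations, with the following properties. The energy of $\widetilde V_g$ vanishes near $(\mathrm{Id},0)$ in every supercell. Unless $g$ vanishes near $\ell_0$, there is a cluster $c$ on which $\widetilde V_g\notin I_c^-$.
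\end{theorem}
\begin{proof}
Write $r=r_{\rm cut}$. Consider the pairs $(c,e)$ in which $c$ is a nonplanar four-atom cluster and $e$ is an edge of $c$ of length $\ell_0$. Assign a weight $w(c,e)$ to each congruence class of pairs. Near the shape of $c$, put
\[
 \widetilde V_g=\sum_{e\subset c,\ \bar\ell_e=\ell_0}w(c,e)\,g(\ell_e)(\theta_e-\bar\theta_e).
\]
There are finitely many cluster shapes. Symmetric cutoff functions of the edge lengths therefore extend this to a smooth invariant function that vanishes near all other cluster shapes.

Fix $e=\{i,j\}$. Let $\phi_k$ be the azimuth of an off-axis atom $k$ about $\br_{ij}$, measured from a common normal vector, minus its reference value. For $c=\{i,j,k,l\}$,
\[
 \theta_e-\bar\theta_e=s_{kl}(\phi_l-\phi_k),\qquad
 s_{kl}:=\operatorname{sign}\det(\bar\br_{ij},\bar\br_{ik},\bar\br_{il}).
\]
The energy thus vanishes if $\sum_l s_{kl}\,w(\{i,j,k,l\},e)=0$ for all $e$ and $k$. Up to lattice translations, these are $O(r^3)$ homogeneous linear equations for $w$.

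We count the unknowns. For a fixed $e$, at least a constant times $r^6$ pairs $k,l$ within distance $r/2$ of atom $i$ give a nonplanar cluster. Given the six edge lengths, $k$ lies on a circle, which contains $O(r)$ atoms, and then $l$ has at most two positions. Hence there are at least a constant times $r^5$ congruence classes. For large $r$ there is a solution $w\ne0$. Theorem~\ref{thm:local}(i), applied to a cluster with a nonzero weight, gives the last assertion.
\end{proof}

\begin{rem}[Linear approximation spaces]
A finite-dimensional model space $U_M$ need not contain $\widetilde V_g$. Suppose that the data lie in the region where $\widetilde V_g$ is invisible, and that $U_M$ approximates $\widetilde V_g$ in $C^1$ on the sampled clusters with error $\varepsilon_M\to0$. The approximant has loss $O(\varepsilon_M^2)$, while its $L^2$ norm under the cluster distribution stays bounded below. Measured in the norms of~\cite{THOQ}, the lower nondegeneracy constant is therefore $O(\varepsilon_M^2)$. For independent clusters it equals one.
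\end{rem}

\section{Conclusion and Future Work}
We have determined what energies and forces near a reference structure leave undetermined about a many-body potential. Up to body order three, only transfers are invisible. From body order four onwards, identities of Euclidean geometry hide terms that cannot be reduced to lower order, and new ones appear only at orders four, five and seven. Further sampling of small vibrations cannot reveal these terms, but changing the complex of clusters can, as the bcc vacancy shows.

Three questions remain: (i) stability modulo the null space, in particular as the amplitude of the vibrations tends to zero; (ii) the classification at collinear reference clusters; and (iii) the smallest set of defects that exposes all anomalous terms of a given crystal.

\appendix
\section{Cohomology of a single cluster}
For a $\g$-module $A$, let $C^q(\g,A)$ be the space of alternating $q$-linear maps $\g^q\to A$, with the Chevalley--Eilenberg differential~\cite{CE}
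\[
 \delta\alpha(\xi_0,\dots,\xi_q)
 =\sum_i(-1)^i\xi_i\,\alpha(\dots\widehat{\xi_i}\dots)
 +\sum_{i<j}(-1)^{i+j}\alpha([\xi_i,\xi_j],\dots\widehat{\xi_i}\dots\widehat{\xi_j}\dots).
\]
Its cohomology is $H^q(\g,A)$. A function is closed exactly when it is invariant. Put $\kappa(\xi_1,\xi_2,\xi_3):=\det(\bm\omega_1,\bm\omega_2,\bm\omega_3)$. This is the pullback of a generator of $H^3(\mathfrak{so}(3))$, the only nonzero cohomology of $\mathfrak{so}(3)$ in positive degree.

For a bond $e=\{i<j\}$, choose a smooth unit normal to $\br_{ij}$ that depends only on $\br_i,\br_j$. Let $\phi_e(\br_i,\br_j,\bm x)$ be the azimuth of an off-axis point $\bm x$ about $\br_{ij}$, measured from this normal, and let $\g$ act on all three points. The difference of the azimuths of two points is invariant. Hence $\eta_e:=\delta\phi_e$ does not depend on $\bm x$, and is a closed element of $C^1(\g,A_e)$.

\begin{lemma}\label{lem:coh}
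In degrees $q\ge1$, the only nonzero groups $H^q(\g,A_c)$ are the following.
\begin{enumerate}[(i)]
\item For $c=\emptyset$: $H^3$, with basis $\kappa$ and $\det(\bv_1,\bv_2,\bv_3)$, and $H^6=C^6(\g,\R)\cong\R$.
\item For $|c|=1$: $H^3=\R\kappa$.
\item For a bond $c=e$: $H^1\cong I_e$, through $g\mapsto g\eta_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Hochschild and Serre~\cite[Thm.~13]{HS}, if $\mathfrak t$ is an ideal of $\g$ with semisimple quotient, then $H^*(\g,\R)\cong H^*(\g/\mathfrak t)\otimes H^*(\mathfrak t)^{\g}$. For the translation ideal, each factor is one-dimensional in degrees $0$ and $3$ and zero otherwise. The two forms in (i) are closed, being pullbacks to $G=SE(3)$ of the invariant volume forms of $SO(3)$ and $\R^3$. Their restrictions to rotations about the origin and to translations show that their classes are independent.

For $c\ne\emptyset$ we prove a local form of Shapiro's lemma. The stabilizer $Q\subset G$ of the reference cluster is $SO(3)$ if $|c|=1$ and $SO(2)$ if $|c|=2$. It is trivial if $|c|\ge3$, by Assumption~\ref{assm:gp}. Choose a transversal $B$ to the orbit that is fixed pointwise by $Q$; for a bond, move one atom along the axis. Then $G/Q\times B$ gives local coordinates on $(\R^3)^c$, and $I_c$ is the space of germs on $B$.

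Let $U\subset G/Q$ be a small ball about the base point, with a section $s:U\to G$ that maps the centre to the identity. The right-invariant vector fields frame $G$, project to the fields $\xi$, and have the same brackets. Cochains with values in $C^\infty(U\times B)$ are therefore the same as right-$Q$-invariant differential forms on $s(U)Q\cong U\times Q$ with a smooth parameter in $B$, and $\delta$ is the exterior derivative. Radial contraction of $U$ commutes with the right action of $Q$. By the homotopy formula, restriction to the central fibre $Q$ is an isomorphism in cohomology. Passing to germs gives
\[
 H^q(\g,A_c)\cong H^q(\operatorname{Lie}Q)\otimes I_c,
\]
where the map restricts the arguments to $\operatorname{Lie}Q$ and the positions to $B$. For one atom, $\kappa$ restricts to a generator. For a bond, $\eta_e$ takes the value $1$ on the unit rotation about the axis, at every point of $B$.
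\end{proof}

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}
We compare a complex that contains the forward map with a combinatorial one.

\subsection{Two complexes}
Let $\mathsf K(\Sigma)$ be the complex
\[
 0\to\mathcal V(\Sigma)\xrightarrow{\ E\ }A(\Sigma)\xrightarrow{\ \delta\ }C^1(\g,A(\Sigma))\xrightarrow{\ \delta\ }\cdots,
\]
with $\mathcal V(\Sigma)$ in degree $-1$. We also write $\delta$ for its first differential. Then $H^{-1}(\mathsf K)=\ker E$ and $H^0(\mathsf K)=I(\Sigma)/\operatorname{ran}E=\coker E$. Transferring all terms to $c$ shows that $\mathcal V(\Delta_c)=I_c$. Thus the cohomology of $\mathsf K(\Delta_c)$ consists exactly of the groups in Lemma~\ref{lem:coh}.

The second complex has differential $\partial$ and terms
\begin{equation}\label{eq:M}
 \mathsf M^q(\Sigma):=C_{2-q}(\Sigma;\R)\oplus C_{2-q}(\Sigma;\mathcal D)\oplus C_{3-q}(\Sigma;\mathcal W)\oplus C_{5-q}(\Sigma;\R),
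\end{equation}
with one modification. We replace $C_0(\Sigma;\mathcal W)=0$ by a line $\R o$, regarded as attached to the empty cluster, and set $\partial(a[i,j]):=(a_j-a_i)o$ for $a\in\mathcal W_{\{i,j\}}$. We still have $\partial^2=0$. The groups $H^{-1}(\mathsf M)$ and $H^0(\mathsf M)$ are the right-hand sides of~\eqref{eq:ker} and~\eqref{eq:coker}.

\begin{lemma}\label{lem:model}
For $\Sigma=\Delta_c$, the first and fourth summands of~\eqref{eq:M} are exact unless $c=\emptyset$, when they are lines in degrees $3$ and $6$. The second is exact unless $c$ is a bond $e$, when it is $I_e$ in degree $1$. The third is exact unless $|c|\le1$, when it is $\R o$ in degree $3$.
\end{lemma}
\begin{proof}
The augmented chain complex of a nonempty simplex is exact. This settles the first and fourth summands. It also settles the second, which is a shifted sum over $e\subset c$ of the complexes $I_e\otimes C_*(\Delta_{c\setminus e};\R)$.

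Let $|c|\ge2$. The complex with coefficients $\R^S$ on $S\subset c$ is, up to shift and sign, the sum over $i\in c$ of the complexes $C_*(\Delta_{c\setminus\{i\}};\R)$, so it is exact. The chains with constant coefficient vectors for $\nu\ge1$, together with the $0$-chains of sum zero, form an exact subcomplex. The quotient is the third summand, which is therefore exact.
\end{proof}

\subsection{The comparison map}
We construct a linear map $\Psi:\mathsf M^q\to\mathsf K^q$, $q\ge-1$, such that $\delta\Psi=\Psi\partial$ and each generator attached to $c$ is sent to an element supported on $c$. We begin with $q\ge0$, where this means an element of $C^q(\g,A_c)$.

On the first summand take $\Psi=\upsilon$, where
\begin{align*}
 \upsilon[i,j,k]&=\tfrac16\det(\br_i,\br_j,\br_k),&
 \upsilon[i,j]&=\tfrac16\det(\bv_1,\br_i,\br_j),\\
 \upsilon[i]&=-\tfrac13\det(\bv_1,\bv_2,\br_i),&
 \upsilon[\emptyset]&=-\det(\bv_1,\bv_2,\bv_3).
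\end{align*}
These cochains are $SO(3)$-equivariant and vanish if an argument is a rotation about the origin. By Cartan's formula the same holds for their differentials. It therefore suffices to verify $\delta\upsilon=\upsilon\partial$ on translations, where it follows by differentiating the determinants.

On the second summand, for $e=\{i<j\}$ and $g\in I_e$, put
\[
 \Psi(g[i,j])=g\eta_e,\qquad \Psi(g[i,j,k])=g\phi_{e,k},
\]
where $\phi_{e,k}$ is $\phi_e(\br_i,\br_j,\br_k)$ minus its reference value. Then $\delta\Psi=\Psi\partial$, because $g$ is invariant.

On the last two summands put $\Psi(o)=\kappa$, and let $\Psi[\emptyset]$ be any nonzero element of $C^6(\g,\R)$. We continue by induction on $|c|$. Let $x$ be a basis element of degree $q\ge0$ attached to $c\ne\emptyset$. Then $\Psi(\partial x)\in C^{q+1}(\g,A_c)$ is already defined and is closed. If $|c|=1$ then $q=5$, and if $|c|=2$ then $q\in\{2,4\}$. In these cases, and whenever $|c|\ge3$, Lemma~\ref{lem:coh} gives $H^{q+1}(\g,A_c)=0$. We may thus choose $\Psi(x)$ with $\delta\Psi(x)=\Psi(\partial x)$. What follows holds for every such choice.

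If $x$ has degree $-1$ and is attached to $c$, then $\Psi(\partial x)$ is a closed element of $A(\dot\Delta_c)$, so it lies in $I(\dot\Delta_c)$. Define $\Psi(x)$ to be this function, placed on the cluster $c$. On four-atom clusters we obtain~\eqref{eq:four}, since
\[
 \upsilon(\partial[i,j,k,l])=\vol,\qquad
 \Psi\big(\partial(g[i,j,k,l])\big)=g(\phi_{e,l}-\phi_{e,k})=g(\theta_e-\bar\theta_e).
\]

Finally, let $x$ have degree $-2$ and be attached to $c$. Then $\Psi(\partial x)$ is a potential on $\Delta_c$ with energy $\Psi(\partial\partial x)=0$, so it vanishes in $\mathcal V(\Delta_c)=I_c$. Let $\overline{\mathsf M}$ be obtained from $\mathsf M$ by replacing $\mathsf M^{-1}$ with $\mathsf M^{-1}/\partial\mathsf M^{-2}$ and deleting all lower degrees. This does not change the cohomology in degrees $q\ge-1$. We have constructed a chain map $\Psi:\overline{\mathsf M}\to\mathsf K$ that is compatible with inclusions of cluster complexes.

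\subsection{Induction over the complex}
We claim that $\Psi$ is an isomorphism in cohomology. Equivalently, its mapping cone
\[
 \mathsf N^q=\overline{\mathsf M}{}^{q+1}\oplus\mathsf K^q,\qquad
 D(x,\alpha)=(-\partial x,\Psi x+\delta\alpha),
\]
is exact. For $\Sigma=\Delta_c$ this holds because $\Psi$ maps the generators in Lemma~\ref{lem:model} to those in Lemma~\ref{lem:coh}.

For other $\Sigma$ we use induction on the number of clusters. Choose a maximal cluster $c$, and put
\[
 \Sigma_1=\Delta_c,\qquad \Sigma_2=\Sigma\setminus\{c\},\qquad \Sigma_0=\Sigma_1\cap\Sigma_2=\dot\Delta_c.
\]
All three are smaller than $\Sigma$. Consider
\[
 \mathsf N^q(\Sigma_0)\xrightarrow{\ y\mapsto(y,-y)\ }
 \mathsf N^q(\Sigma_1)\oplus\mathsf N^q(\Sigma_2)
 \xrightarrow{\ +\ }\mathsf N^q(\Sigma).
\]
The second map is onto for all $q$, the sequence is exact in the middle for $q\ge-1$, and the first map is injective for $q\ge0$. For the spaces of chains this is immediate, and for the spaces of cochains it follows from~\eqref{eq:anchored}. It remains to check exactness in the middle for $\mathcal V$. Transfers are generated by those between a cluster and one of its subsets, and each of these lies in $\Sigma_1$ or $\Sigma_2$. So if potentials $V^1,V^2$ on $\Sigma_1,\Sigma_2$ add up to zero in $\mathcal V(\Sigma)$, then $V^1+V^2=T^1+T^2$ with $T^i$ a sum of transfers in $\Sigma_i$. The potential $V^1-T^1=-(V^2-T^2)$ is supported on $\Sigma_0$, as required.

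Now let $x\in\mathsf N^q(\Sigma)$ satisfy $Dx=0$. We may assume $q\ge-2$, since the lower terms vanish. Write $x=x_1+x_2$. By exactness in the middle, $(Dx_1,Dx_2)=(y,-y)$ for some $y\in\mathsf N^{q+1}(\Sigma_0)$. Injectivity in degree $q+2$ gives $Dy=0$, so $y=Dz$ by induction. Then $x_1-z$ and $x_2+z$ are closed, hence exact by induction, and so is their sum $x$. This proves the claim, and with it~\eqref{eq:ker} and~\eqref{eq:coker}.

\subsection{The boundary of a cluster}\label{app:boundary}
By definition, $X_c=H^0(\mathsf K(\dot\Delta_c))$, which $\Psi$ identifies with $H^0(\mathsf M(\dot\Delta_c))$. For $|c|\le2$ we have $\mathsf M^0(\dot\Delta_c)=0$. For $|c|\ge3$ the complex $\mathsf M(\Delta_c)$ is exact, and $\mathsf M(\Delta_c)/\mathsf M(\dot\Delta_c)$ consists of the generators attached to $c$, with zero differential. By the long exact sequence, $x\mapsto\Psi(\partial x)$ is an isomorphism from the degree $-1$ part of this quotient onto $X_c$. That part is $\R\oplus\mathcal D_c$ for $|c|=4$, $\mathcal W_c$ for $|c|=5$, $\R$ for $|c|=7$, and zero otherwise.\qed

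\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
Section~\ref{app:boundary} proves the vanishing statement, part (i), and the dimensions in (ii) and (iii). It remains to identify the generators. We use complex-valued cochains and take real parts at the end.

\subsection{The dilogarithm}
Take at least four bond vectors with distinct reference directions. Let $z_j=(n_1+\mathrm i n_2)/(1+n_3)$ be the stereographic coordinate of the $j$th direction $\bm n$, with the axes chosen so that every $z_j$ is finite. The action of $\g$ is
\[
 \delta z_j=p_0+2p_1z_j+p_2z_j^2,\qquad
 p_0=\overline{p_2}=\tfrac12(\omega^2-\mathrm i\omega^1),\quad p_1=\tfrac{\mathrm i}2\omega^3,
\]
where $\omega^1,\omega^2,\omega^3\in C^1(\g,\R)$ are the components of $\bm\omega$. Note that $2p_0\wedge p_1\wedge p_2=-\frac12\kappa$. For $j<k$, let $\lambda_{jk}=\lambda_{kj}$ be a branch of $\log(z_j-z_k)$ plus an arbitrary constant. With $\beta_j:=p_1+p_2z_j$, we have $\delta\lambda_{jk}=\beta_j+\beta_k$. Applying $\delta$ to this identity for the three pairs in a triple gives $\delta\beta_j=0$.

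Write $\{x,y\}:=x\,dy-y\,dx$, where $d$ is the ordinary differential. The form
\[
 \tau_{jkl}:=\{\lambda_{jk},\lambda_{kl}\}+\{\lambda_{kl},\lambda_{lj}\}+\{\lambda_{lj},\lambda_{jk}\}
 =\{\lambda_{jk}-\lambda_{lj},\lambda_{kl}-\lambda_{lj}\}
\]
is closed, because both entries on the right are holomorphic functions of $(z_j-z_k)/(z_l-z_j)$. Let $\psi_{jkl}$ be its primitive that vanishes at $\bar{\mathbf R}$, and put
\[
 \psi_{jk}:=\lambda_{jk}(\beta_k-\beta_j),\qquad
 \psi_j:=2z_j\,p_1\wedge p_2,\qquad \psi_\emptyset:=-\tfrac12\kappa.
\]
These cochains are alternating in their indices, and we extend $\psi$ linearly to chains. We claim that
\begin{equation}\label{eq:descent}
 \delta\psi_J=\psi_{\partial J},\qquad 1\le|J|\le3.
\end{equation}
The coefficient of $\lambda_{jk}$ in $\tau_{jkl}$ is $d\lambda_{kl}-d\lambda_{lj}$, which evaluates on $\g$ to $\beta_k-\beta_j$. This gives the case $|J|=3$. Next,
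\[
 \delta\psi_{jk}=2\beta_j\wedge\beta_k=2(z_k-z_j)\,p_1\wedge p_2=\psi_k-\psi_j.
\]
Finally, $\delta\psi_j=2p_0\wedge p_1\wedge p_2=\psi_\emptyset$, since every constant $2$-cochain on $\mathfrak{so}(3)$ is closed.

Put $x=\lambda_{12}+\lambda_{34}$, $y=\lambda_{13}+\lambda_{24}$ and $w=\lambda_{14}+\lambda_{23}$. Comparing the twelve terms on each side gives
\[
 \tau_{234}-\tau_{134}+\tau_{124}-\tau_{123}
 =\{x,y\}+\{y,w\}+\{w,x\}=-\{x-y,w-y\}.
\]
Adjust the constants in $\lambda_{14}$ and $\lambda_{24}$ so that $x-y$ and $w-y$ are the prescribed branches of $\log\chi$ and $\log(1-\chi)$ in~\eqref{eq:rogers}. Then
\begin{equation}\label{eq:abel}
 \psi_{\partial[1,2,3,4]}=-2L(\chi)+\text{const}.
\end{equation}
This is a form of Abel's five-term identity.

\subsection{Five atoms}
Label the atoms $0,\dots,4$ and use the directions of $\br_{01},\dots,\br_{04}$, which are distinct by Assumption~\ref{assm:gp}. Let $\mathbf e_0$ be the indicator vector of atom $0$. In the third summand of $\mathsf M$, put $m_J=\mathbf e_0[0,J]$ for $\emptyset\ne J\subset\{1,\dots,4\}$, and $m_\emptyset=o$. Then $\partial m_J=-m_{\partial J}$. By~\eqref{eq:descent}, the cochains
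\[
 \zeta_J:=\re\psi_J+\tfrac12(-1)^{|J|}\Psi(m_J)\in C^{3-|J|}(\g,A_{\{0\}\cup J}),\qquad |J|\le3,
\]
satisfy $\zeta_\emptyset=0$ and $\delta\zeta_J=\zeta_{\partial J}$.

By Lemma~\ref{lem:coh}, $H^2$ vanishes on bonds and $H^1$ vanishes on triangles. We can therefore solve successively
\[
 \delta\sigma_j=\zeta_j,\qquad \delta\sigma_{jk}=\zeta_{jk}-\sigma_{\partial[j,k]},
\]
with $\sigma_J$ alternating in $J$ and taking values in $A_{\{0\}\cup J}$. Each function $\zeta_{jkl}-\sigma_{\partial[j,k,l]}$ is then closed, so it lies in $I_{\{0,j,k,l\}}$. Summing over $\partial[1,2,3,4]$ cancels the terms $\sigma$ and gives $\zeta_{\partial[1,2,3,4]}\in I_c^-$. By~\eqref{eq:abel}, this says
\[
 \Psi(\mathbf e_0[0,1,2,3,4])\equiv4\,\mathscr R(\br_{01},\br_{02},\br_{03},\br_{04})\pmod{I_c^-}.
\]
The same holds with any atom as centre. Any four indicator vectors form a basis of $\mathcal W_c$, which proves (ii).

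\subsection{Seven atoms}
We make an explicit choice of $\Psi$ on the fourth summand of $\mathsf M(\Delta_c)$. Every $S\subset c$ with $|S|\ge4$ contains one of the bonds $45,67,12,13,23$. Let $b(S)$ be the first in this list that it contains. Regard the five bonds as the vertices of an abstract simplex, and define chains in it, with coefficients in $I_S$, by
\[
 B[S]:=\vol[S]\cdot(b(S))\quad(|S|=4),\qquad
 B[S]:=b(S)*B(\partial[S])\quad(|S|\ge5).
\]
Here $b\,*$ prepends the vertex $b$, so that $\partial(b*z)=z-b*\partial z$. For $|S|=5$ we have $\vol(\partial[S])=\upsilon(\partial\partial[S])=0$, so $B(\partial[S])$ is a cycle. By induction, $\partial B[S]=B(\partial[S])$ for all $|S|\ge5$. Set
\[
 \Psi[S]:=-\tfrac12\upsilon[S]\wedge\kappa\quad(|S|\le3),\qquad
 \Psi[S]:=\re\psi_{B[S]}\quad(4\le|S|\le6).
\]
Since $\kappa$ is closed and the coefficients of $B[S]$ are invariant, \eqref{eq:descent} gives $\delta\Psi=\Psi\partial$. In particular, for $|S|=4$ both sides equal $-\frac12\vol[S]\,\kappa$. Also $\Psi[\emptyset]\ne0$. This is therefore one of the choices allowed in Appendix~\ref{app:global}, and $X_c$ is generated by
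\[
 \Psi(\partial[c])=\re\psi_{\partial B[c]}.
\]

To compute $B[c]$, observe that deleting an atom outside $b(S)$ produces a repeated vertex, and hence zero. The surviving terms delete one of $4,5$, then one of $6,7$, then one of $1,2$. As the volume is affine in each atom, their sum is
\[
 B[c]=-\tfrac16\det(\br_{23},\br_{45},\br_{67})\,(45,67,12,23)
 +\tfrac16\det(\br_{13},\br_{45},\br_{67})\,(45,67,12,13).
\]
Apply~\eqref{eq:abel} to both simplices. The constants to be adjusted involve only the last vertex, so the two adjustments are independent. The additive constants in~\eqref{eq:abel} contribute multiples of the two determinants, which lie in $I_c^-$. Hence $\Psi(\partial[c])$ equals one third of~\eqref{eq:seven} modulo $I_c^-$. This proves (iii).\qed

\end{document}
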